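\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\OW}{\mathrm{OW}}
\newcommand{\IPW}{\mathrm{IPW}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}

\begin{document}

\title{Propensity score weighting for inference conditional on chance imbalance in randomized trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
Covariate adjustment is meant to correct the imbalance that a trial actually has, but its guarantees usually average over the imbalances it might have had. We study coverage conditional on the baseline table, read with Gaussian error of an arbitrarily small fixed size. We ask for validity uniformly over tables that keep the conditional assignment probabilities away from zero and one. The $N$ patients are assigned independently, covariates and potential outcomes are fixed, and no single outcome dominates. We prove a central limit theorem that holds for every table once the maximum leverage tends to zero. With $p$ covariates and leverages of order $p/N$, weighting by the conditional assignment probabilities then gives valid intervals for the average treatment effect whenever $p=o(N)$. Weighting by a fitted logistic propensity score does so when $p=o(N^{1/2})$ and the variance is nondegenerate, whereas the analysis of covariance (ANCOVA) can fail with one covariate. Under equal allocation and a constant effect, and over tables whose Mahalanobis imbalance is at most $p$, overlap weighting is valid for $p=o(N^{2/3})$ and main-effects ANCOVA for $p=o(N^{2/5})$. Both exponents are sharp. Among exactly balancing propensity models, only the logistic link is conditionally consistent for all tables with overlap.
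\end{abstract}

\section{Introduction}

The report of a randomized trial begins with a table that compares the arms at baseline. A reader who sees an imbalance in this table wants to know whether the confidence interval can be trusted in trials with that imbalance. Coverage averaged over all allocations does not answer the question, and conditional validity has long been a main argument for covariate adjustment \cite{cox,senn}. If a linear outcome model is correct, the analysis of covariance (ANCOVA) provides it. Much less is known when randomization is the only basis for inference.

Model-free theory for the two standard methods of adjustment is mostly unconditional. For regression, it covers a fixed number of covariates \cite{lin} and, after bias corrections, a growing number \cite{lei,lu,song}. The alternative is to weight by an estimated propensity score, as in inverse probability weighting (IPW) \cite{williamson,shen}. Zeng et al.\ \cite{zeng} proposed overlap weighting (OW) \cite{lmz} for trials, because it balances the covariate means exactly. They argued that OW therefore removes chance imbalance from each realized allocation. Their argument assumes a linear outcome surface, under which ANCOVA does the same, and their large-sample theory does not separate the methods.

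Conditional results without an outcome model include those for post-stratification \cite{miratrix} and for randomization tests \cite{hennessy,branson,highdim}. Johansson and Nordin \cite{johansson} examined regression conditionally and noted that its residual imbalance need not have conditional mean zero. Rosenbaum \cite{rosenbaum84,rosenbaum87} connected the estimation of a logistic propensity score with conditioning on covariate totals, and Till\'e \cite{tille} weighted survey samples by conditional inclusion probabilities. With finitely many covariates, the conditional limit theorem of Csisz\'ar \cite{csiszar} suggests that a conditioned trial resembles an observational study with a logistic propensity score. These ideas are our starting point. To our knowledge, they have not been turned into coverage guarantees that are uniform over tables and outcomes when the number of covariates grows.

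Uniformity also matters for objectivity, which is the other main argument for weighting. Keeping outcomes away from an investigator does not by itself prevent fishing \cite{fisher}. Someone who knows how the covariates predict several endpoints can read the table and pick a favorable endpoint, or ask for new randomizations until a favorable table appears. A guarantee for typical tables and a fixed endpoint gives no protection against this. A uniform guarantee does.

In this paper, we obtain such guarantees and find their limits. Section \ref{sec:setup} defines the conditioning and the estimators. In Section \ref{sec:theory}, we prove a central limit theorem for every table, assuming only small leverage. It yields valid weighted analyses with a nearly linear number of covariates, and shows when the fitted logistic score can be used in their place. In Section \ref{sec:compare}, we determine how much imbalance OW and ANCOVA can absorb. With maximum leverage $h$, the critical Mahalanobis distance is $h^{-1}$ for OW and only $h^{-1/3}$ for ANCOVA. Section \ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

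\section{Propensity score weighting given the baseline table}\label{sec:setup}

\subsection{The Baseline Table}

Patient $i=1,\dots,N$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and a fixed covariate vector $X_i\in\mathbb R^p$ whose first entry is one. The assignments $Z_i$ are independent Bernoulli variables with a fixed mean $r\in(0,1)$, and we observe $Y_i=Y_i(Z_i)$. Write $\tau_i=Y_i(1)-Y_i(0)$ and $\mu_z=N^{-1}\sum_iY_i(z)$. The estimand is the average treatment effect $\tau=\mu_1-\mu_0$.

The $N\times p$ covariate matrix $X$ has full column rank and column space $\cX$. Let $H=X(X^TX)^{-1}X^T$, with leverages $h_i=H_{ii}$ and $h=\max_ih_i$. We write $\|\cdot\|$ for the Euclidean and operator norms. The arm sizes and covariate means carry the same information as
\[
T=2H(Z-r\one)\in\cX .
\]
When $r=1/2$, $\|T\|^2$ is the Mahalanobis imbalance, and its mean is $p$.

With continuous covariates, $T$ generally determines $Z$, so exact conditioning leaves no randomness. It is customary to condition on a neighborhood of the observed table \cite{cox,branson}. We use a Gaussian neighborhood, a device also used by Barber and Janson \cite{barber}. Fix any $\delta\in(0,1]$ and define the \emph{table}
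\[
W=T+\delta HG,
\]
where $G$ is standard normal in $\mathbb R^N$ and independent of $Z$. For $r=1/2$, each baseline contrast is thus read with an error of $\delta$ standard errors. Given $W=w\in\cX$, the assignment has the law
\begin{equation}\label{eq:law}
P_w(Z=z)\propto r^{\sum_iz_i}(1-r)^{N-\sum_iz_i}\exp\left\{-\frac{\|w-2H(z-r\one)\|^2}{2\delta^2}\right\}.
\end{equation}

\subsection{The Conditional Propensity Score}

For a vector of scores $e$, the IPW and OW estimators are
\begin{align*}
\hat\tau^{\IPW}(e)&=\hat\mu_1-\hat\mu_0=\frac{\sum_iZ_iY_i/e_i}{\sum_iZ_i/e_i}-\frac{\sum_i(1-Z_i)Y_i/(1-e_i)}{\sum_i(1-Z_i)/(1-e_i)},\\
\hat\tau^{\OW}(e)&=\frac{\sum_iZ_i(1-e_i)Y_i}{\sum_iZ_i(1-e_i)}-\frac{\sum_i(1-Z_i)e_iY_i}{\sum_i(1-Z_i)e_i}.
\end{align*}
The overlap weights balance the covariates exactly if $X^T(Z-e)=0$. In that case
\begin{equation}\label{eq:ow}
\hat\tau^{\OW}(e)=(Z-e)^TY/n_e,\qquad n_e=\sum_iZ_i(1-e_i).
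\end{equation}
The usual choice is the maximum likelihood fit $\hat e$ of the logistic regression of $Z$ on $X$. It balances exactly, and it involves neither $W$ nor $\delta$.

We also consider the \emph{conditional propensity score} $\pi_i=P_w(Z_i=1)$. Let $V_e=\diag\{e_i(1-e_i)\}$ and, for $\kappa\ge0$,
\[
Q_\kappa(e)=X\{X^T(V_e+\kappa I)X\}^{-1}X^T.
\]
Abbreviate $V=V_\pi$ and $Q_\kappa=Q_\kappa(\pi)$. One linear calibration step gives the score
\[
\tilde e=\pi+VQ_0(Z-\pi),
\]
which balances exactly. None of the three scores uses the outcomes. One can approximate $\pi$ with the single-site Gibbs sampler for \eqref{eq:law}, whose spectral gap is at least $1/(2N)$ for small $h$ by the proof of Lemma \ref{lem:poincare}. Our results concern the exact $\pi$.

\section{Conditional Validity and Variance Estimation}\label{sec:theory}

\subsection{The Conditional Randomization Distribution}

Define
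\[
\Sigma_w=(V^{-1}+4\delta^{-2}H)^{-1}=V-VQ_{\delta^2/4}V,\qquad
\varepsilon(w)^2=\sum_ih_i^2\{(2\pi_i-1)^2+h_i\}.
\]
The two forms of $\Sigma_w$ agree by the Woodbury identity. The following theorem is proved in Appendix A.

\begin{theorem}[A trial given its table]\label{thm:clt}
There are constants $h_0,C>0$, depending only on $\delta$, such that the following hold for every $X$ with $h\le h_0$ and every $w\in\cX$.

(a) For some $\theta\in\mathbb R^p$, $\|\pi-\expit(X\theta)\|\le C\varepsilon(w)$. Moreover $\varepsilon(w)^2\le2\sum_ih_i^2$, and if $r=1/2$ then $\varepsilon(w)\le Ch(\|w\|+\sqrt p)$.

(b) For every unit vector $y\in\mathbb R^N$ and every real $t$,
\[
\left|E_w\exp\{\ii t\,y^T(Z-\pi)\}-\exp(-t^2y^T\Sigma_wy/2)\right|\le C(1+|t|)^3\left(\sqrt h+\|y\|_\infty\right).
\]
\end{theorem}

Part (a) says that conditioning on the table produces an approximately logistic propensity score. The bound in part (b) involves neither $p$ nor $w$, so it applies to arbitrarily improbable tables.

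The law \eqref{eq:law} is an Ising model. The central limit theorems of Lee et al.\ \cite{lee} for such laws require, in our notation, $h=o(N^{-1/2})$ and an interaction matrix of norm below one, which excludes small $\delta$. Mikulincer and Sohn \cite{mikulincer} approximate the covariance under all external fields for an interaction of rank one. Our proof combines a spectral gap bound with Stein's method applied to local fields, an approach used for spin glasses by Chatterjee \cite{chatterjee}.

\subsection{Variance Estimation}

For IPW with scores $e$, put
\[
\hat\psi_i=\frac{Z_i(Y_i-\hat\mu_1)}{e_i}-\frac{(1-Z_i)(Y_i-\hat\mu_0)}{1-e_i},\qquad \hat S_i=(Z_i-e_i)\hat\psi_i .
\]
With $z_{\alpha/2}$ the upper $\alpha/2$ normal quantile, the interval is
\begin{equation}\label{eq:ciipw}
\hat\tau^{\IPW}(e)\pm z_{\alpha/2}\hat\Omega/N,\qquad \hat\Omega^2=\|\hat\psi\|^2-\hat S^TQ_\kappa(e)\hat S .
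\end{equation}
We take $\kappa=\delta^2/4$ for $e=\pi$. For $e=\hat e$ we take $\kappa=0$, which gives the familiar plug-in correction for an estimated score \cite{lunceford,williamson}. For OW, the interval is
\begin{equation}\label{eq:ciow}
\hat\tau^{\OW}(e)\pm z_{\alpha/2}\hat\sigma/n_e,\qquad
\hat\sigma^2=\min_\beta\sum_i\hat v_i\{Y_i-\hat\tau^{\OW}(e)Z_i-X_i^T\beta\}^2,
\end{equation}
where $\hat v_i=\pi_i(1-\pi_i)$ for $e=\tilde e$ and $\hat v_i=\hat e_i(1-\hat e_i)$ for $e=\hat e$. An undefined interval counts as a failure to cover.

Let $\tilde Y_i(z)=Y_i(z)-\mu_z$. The quantity estimated by $\hat\Omega^2$ is
\[
\Omega_\kappa^2=u^T(V-VQ_\kappa V)u+\sum_i(\tau_i-\tau)^2,\qquad
u_i=\frac{\tilde Y_i(1)}{\pi_i}+\frac{\tilde Y_i(0)}{1-\pi_i}.
\]
The last term of $\Omega_\kappa^2$ is the usual excess in a finite-population variance estimator.

\subsection{Conditional Coverage}

Limits are taken along arbitrary sequences of covariate matrices, potential outcomes and tables, with $r$ and $\delta$ fixed. Probabilities refer to $P_w$. We use the following conditions.
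\begin{itemize}
\item[(O)] \emph{Overlap.} For a constant $c_0>0$, all $\pi_i$ lie in $[c_0,1-c_0]$.
\item[(C1)] \emph{Arbitrary effects.} $A^2=\sum_i\{\tilde Y_i(1)^2+\tilde Y_i(0)^2\}$ is positive and $\max_{i,z}|\tilde Y_i(z)|/A\to0$.
\item[(C2)] \emph{Constant effect.} All $\tau_i$ equal $\tau$, the residual $R=(I-H)Y(0)$ is nonzero, and $\|R\|_\infty/\|R\|\to0$.
\end{itemize}
Condition (O) allows standardized mean differences of order one. Neither outcome condition involves a regression model.

\begin{theorem}[Weighting by the conditional score]\label{thm:cond}
Suppose that $h\to0$ and (O) holds.

(a) Under (C1), interval \eqref{eq:ciipw} with $e=\pi$ has conditional coverage at least $1-\alpha-o(1)$. The coverage tends to $1-\alpha$ if the effect is constant.

(b) Under (C2), the conditional coverage of interval \eqref{eq:ciow} with $e=\tilde e$ tends to $1-\alpha$. If also $h=O(N^{-a})$ for some $a>0$, all the weights are positive with probability tending to one.
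\end{theorem}

When $h=O(p/N)$, the theorem allows any $p=o(N)$. Little precision is lost. If $h\log N\to0$, a table drawn by randomization has $\max_i|\pi_i-r|\to0$ in probability. For such tables, the variance in the normal approximation to $N\{\hat\tau^{\IPW}(\pi)-\tau\}$ is
\begin{equation}\label{eq:eff}
r(1-r)\left\{\|(I-H)\bar u\|^2+\frac{\delta^2}{\delta^2+4r(1-r)}\|H\bar u\|^2\right\}+o(A^2),
\end{equation}
where $\bar u=\tilde Y(1)/r+\tilde Y(0)/(1-r)$. The first term is the variance of the best linear adjustment with known coefficients \cite{lin}. The second is small when $\delta$ is small. These claims and Theorem \ref{thm:cond} are proved in Appendix B.

The next theorem, proved in Appendix C, covers the estimators already in use.

\begin{theorem}[Weighting by the logistic score]\label{thm:logit}
Suppose that $\varepsilon(w)\to0$ and (O) holds. Then $\hat e$ exists with probability tending to one, and $\|\hat e-\tilde e\|=O_p\{\varepsilon(w)\}$.

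(a) If (C1) holds, $\sum_ih_i^2\to0$ and $\liminf\Omega_0/A>0$, interval \eqref{eq:ciipw} with $e=\hat e$ has conditional coverage at least $1-\alpha-o(1)$. The coverage tends to $1-\alpha$ if the effect is constant.

(b) Under (C2), the conditional coverage of interval \eqref{eq:ciow} with $e=\hat e$ tends to $1-\alpha$.
\end{theorem}

By Theorem \ref{thm:clt}(a), $\varepsilon(w)\to0$ for all tables when $\sum_ih_i^2\to0$. This holds if $h=O(p/N)$ and $p=o(N^{1/2})$. For $r=1/2$, it suffices that $h(\|w\|+\sqrt p)\to0$.

Because the sequences are arbitrary, both theorems hold uniformly over any family of tables and outcomes that meets their conditions uniformly. This gives a precise form of objectivity. Consider an investigator who knows all potential outcomes but sees the allocation only through $W$. Within such a family, the investigator may rerandomize until $W$ falls in any chosen set, and then select the endpoint as any function of $W$. Averaging the conditional guarantee over $W$ shows that the asymptotic coverage is still at least $1-\alpha$.

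\section{Comparison with Regression Adjustment}\label{sec:compare}

\subsection{How Much Imbalance Can Be Absorbed}

Throughout this section $r=1/2$. ``ANCOVA I'' is the coefficient of $Z$ in the regression of $Y$ on $Z$ and $X$. ``ANCOVA II'' is the average difference between the predictions of separate regressions in the two arms.

Our lower bounds use a \emph{multicenter design}. There are $B$ centers with $n$ patients each. In every center, a covariate $x$ takes the values $-2,-1,1,2$ equally often, and $\cX$ is spanned by a separate intercept and slope for each center. Thus $N=Bn$, $p=2B$ and $h=2.6/n=1.3p/N$. We assume $n\to\infty$ and $\log B=o(n)$. The proofs for this section are in Appendix D.

\begin{theorem}[Sharp limits for ANCOVA and overlap weighting]\label{thm:sharp}
Let $r=1/2$ and $1\le M=M_N\le\sqrt N$.

(a) For any design, suppose that (C2) holds, $\|w\|\le M$ and $h(M^3+\sqrt p)\to0$. Then the conditional coverage of the usual least squares interval from ANCOVA I tends to $1-\alpha$.

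(b) In the multicenter design, suppose that $hM^3\to\infty$. There are tables satisfying (O) and $\|w\|\le M$, and outcomes satisfying (C2), for which both ANCOVA estimators have
\begin{equation}\label{eq:fail}
N|\hat\tau-\tau|/\|R\|\to\infty\quad\text{in $P_w$-probability}.
\end{equation}

(c) In the multicenter design, if $hM\to\infty$, there are such tables and outcomes for which \eqref{eq:fail} holds for $\hat\tau^{\OW}(\hat e)$.
\end{theorem}

Under \eqref{eq:fail}, any interval centered at $\hat\tau$ with the usual length $O_p(\|R\|/N)$ has coverage tending to zero. Taking $B=1$ shows that both forms of ANCOVA can fail with one covariate, at tables where OW is valid.

Taking $M^2=p$ restricts attention to tables whose overall imbalance is no larger than randomization is expected to produce. Table \ref{tab} lists the resulting thresholds. For $p$ between $N^{2/5}$ and $N^{2/3}$, OW is valid at every such table with overlap, and ANCOVA is not.

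\begin{table}[ht]
\centering
\caption{Uniform conditional validity over tables satisfying (O) and $\|w\|^2\le p$, under (C2), $r=1/2$ and $h=O(p/N)$. Failures occur in the multicenter design.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Method & Valid if & Can fail if\\
\midrule
ANCOVA I & $p=o(N^{2/5})$ & $p/N^{2/5}\to\infty$\\
OW with the logistic score $\hat e$ & $p=o(N^{2/3})$ & $p/N^{2/3}\to\infty$\\
OW with the calibrated conditional score $\tilde e$ & $p=o(N)$ & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Role of the Logistic Link}

Exact balance does not explain the advantage of OW. Indeed, ANCOVA I is the estimator \eqref{eq:ow} with the exactly balancing score $e=HZ$. The advantage comes from the link.

\begin{proposition}[Uniqueness of the logistic link]\label{prop:link}
Let $\Lambda$ be an increasing bijection from $\mathbb R$ to $(0,1)$, and let $e_i=\Lambda(X_i^T\hat\theta)$, where $\hat\theta$ solves $X^T(Z-e)=0$. Take $r=1/2$ and $X_i=(1,x_i)^T$, with $x_i=-1,0,1$ equally often. Suppose that $\hat\tau^{\OW}(e)\to0$ in $P_w$-probability for every sequence of tables satisfying (O) and all outcomes of the form $Y_i(1)=Y_i(0)=y(x_i)$. Then $\Lambda(t)=\expit(a_0+a_1t)$ for some constants $a_0,a_1$.
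\end{proposition}

\section{Discussion}\label{sec:discussion}

A propensity model in a trial is usually described as a working device, since the true score is known. Conditionally on the table, it has something to estimate. The assignment probabilities vary between patients, and they are logistic up to the error $\varepsilon(w)$. OW uses this form, whereas ANCOVA I replaces it by a linear approximation. Under equal allocation, the omitted cubic term causes a standardized bias of order up to $hM^3$. The remaining bias of OW, of order up to $hM$, comes from a leverage term like the one in Firth's correction \cite{firth}. Using the conditional score removes both.

Our results have several limits. First, they are asymptotic, assume independent assignments, and keep $\delta$ fixed. Second, the tables in Theorem \ref{thm:sharp} are worst cases. The comparison concerns guarantees, and does not explain the variance differences in the simulations of Zeng et al.\ \cite{zeng}. Third, the objectivity guarantee does not cover an investigator who sees individual assignments or drops covariates from the adjustment.

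Finally, our coverage results for OW assume a constant effect, and we use IPW when effects vary. Heterogeneity needs care even unconditionally. With one binary covariate, $\hat e=HZ$, so OW equals ANCOVA I. The equivalence with ANCOVA II in Proposition 1(c) of Zeng et al.\ \cite{zeng} therefore fails in general when $r\ne1/2$ and the slopes differ between arms \cite{lin}. We have not used that result. It remains open whether a Firth-type correction, which would not need $W$, takes OW beyond the exponent $2/3$.

\section*{Appendix}

Write $\lambda=\delta^{-2}\ge1$, $s=2Z-\one$, $m=2\pi-\one$ and $D=4V$, with diagonal entries $D_i=1-m_i^2$. Expectations refer to $P_w$ unless stated otherwise. Scalar functions act on vectors entrywise, and $\circ$ is the entrywise product. Constants $c,C>0$ may depend on $\delta$, on the order of a moment, and on $c_0$ when (O) is assumed. We often use
\[
\sum_jH_{ij}^2=h_i,\qquad\sum_ih_i=p\le hN,\qquad\|z\|_\infty\le\sqrt h\,\|z\|\quad(z\in\cX).
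\]

\subsection*{A. Proof of Theorem \ref{thm:clt}}

Expanding the square in \eqref{eq:law} gives
\[
P_w(s)\propto\exp(f^Ts-\lambda s^THs/2),\qquad f=\tfrac12\logit(r)\one+\lambda\{w+(2r-1)\one\}\in\cX .
\]
Given the other coordinates, $s_i$ has mean $\tanh\gamma_i$, where $\gamma_i=f_i-\lambda\sum_{j\ne i}H_{ij}s_j$. Let $s^i$ be $s$ with coordinate $i$ reversed, and put $\nabla_iF=F(s^i)-F(s)$ and $\partial_iF=-s_i\nabla_iF/2$. Both $\partial_iF$ and $F-s_i\partial_iF$ are free of $s_i$. Therefore
\begin{equation}\label{eq:stein}
E\{(s_i-\tanh\gamma_i)F\}=E\{(1-\tanh^2\gamma_i)\,\partial_iF\}.
\end{equation}

The first lemma uses the Bochner method of Boudou et al.\ \cite{boudou}. Related spectral gap bounds appear in \cite{mikulincer,guo}. We claim no novelty for it and include a proof for completeness.

\begin{lemma}\label{lem:poincare}
If $\lambda^2h$ is below a small absolute constant, then $\Var F\le\sum_iE(\nabla_iF)^2$ for all $F$ and $w$. Consequently $\Cov(Z)\preceq I$, and $E|v^T(s-m)|^k\le C\|v\|^k$ for all $v$ and each fixed $k\ge1$.
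\end{lemma}

\begin{proof}
Let $J=\lambda H$, $c_i=P_w(s^i)/\{P_w(s)+P_w(s^i)\}$ and $\mathcal LF=\sum_ic_i\nabla_iF$. The operator $\mathcal L$ is self-adjoint in $L^2(P_w)$, and its kernel consists of the constants. Put $x_i=c_i\nabla_iF$. Conditioning on all coordinates but one shows that
\[
\mathcal E:=-E(F\mathcal LF)=\tfrac12\sum_iE\{c_i(\nabla_iF)^2\}=\sum_iEx_i^2 .
\]
Hence $E(\mathcal LF)^2=\mathcal E+\sum_{i\ne j}E(x_ix_j)$.

Fix $i\ne j$ and condition on the other coordinates. Let $q_0,q_i,q_j,q_{ij}$ be the conditional probabilities of $s,s^i,s^j,(s^i)^j$. They satisfy $q_iq_j=q_0q_{ij}\exp(4J_{ij}s_is_j)$. The quantity
\[
q_*=\frac{q_0q_iq_jq_{ij}}{(q_0+q_i)(q_0+q_j)(q_{ij}+q_i)(q_{ij}+q_j)}
\]
is the same at all four points, and
\[
q_0c_ic_j=q_*\frac{(q_{ij}+q_i)(q_{ij}+q_j)}{q_{ij}}=q_*(1+\zeta_{ij}),\qquad\zeta_{ij}=q_0\{\exp(4J_{ij}s_is_j)-1\}.
\]
The sum of $\nabla_iF\,\nabla_jF$ over the four points is $(\nabla_i\nabla_jF)^2$. Thus $E\{x_ix_j/(1+\zeta_{ij})\}\ge0$, that is,
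\[
E(x_ix_j)\ge E\{x_ix_j\zeta_{ij}/(1+\zeta_{ij})\}.
\]
Next, $|J_{ij}|\le\lambda h$ is small and
\[
(1-c_i)(1-c_j)=\frac{q_0}{1+q_{ij}\{\exp(4J_{ij}s_is_j)-1\}}=q_0+O(|J_{ij}|).
\]
It follows that $\zeta_{ij}/(1+\zeta_{ij})=4J_{ij}s_is_j(1-c_i)(1-c_j)+O(J_{ij}^2)$, with an absolute constant $C_*$ in the remainder. Put $\tilde x_i=s_i(1-c_i)x_i$. Since $J\succeq0$ and $\sum_jJ_{ij}^2\le\lambda^2h$,
\[
\sum_{i\ne j}E(x_ix_j)\ge4E\Big(\tilde x^TJ\tilde x-\sum_iJ_{ii}\tilde x_i^2\Big)-C_*E\sum_{i,j}J_{ij}^2|x_ix_j|\ge-(4\lambda h+C_*\lambda^2h)\mathcal E .
\]
So $E(\mathcal LF)^2\ge\mathcal E/2$. Applied to eigenfunctions, this shows that every nonzero eigenvalue of $-\mathcal L$ is at least $1/2$. Hence $\Var F\le2\mathcal E\le\sum_iE(\nabla_iF)^2$.

For $L=v^T(s-m)$ with $\|v\|=1$, we get $EL^2\le4$. For $k\ge2$, the bound $|\nabla_iL^k|\le2k|v_i|(|L|+2)^{k-1}$ gives
\[
EL^{2k}\le(EL^k)^2+4k^2E(|L|+2)^{2k-2}.
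\]
Induction on $k$ bounds all moments.
\end{proof}

\emph{Part (a).} Let $\eta=f-\lambda Hm\in\cX$ and $b=m-\tanh\eta$. Put
\[
\Delta_i=\gamma_i-\eta_i=-\lambda\{H(s-m)\}_i+\lambda h_is_i .
\]
Then $E\Delta_i=\lambda h_im_i$, and $E|\Delta_i|^k\le Ch_i^{k/2}$ by Lemma \ref{lem:poincare}. Expand $m_i=E\tanh(\eta_i+\Delta_i)$, using $|\tanh''|\le2|\tanh|$ and $|\tanh'''|\le2$:
\[
|b_i|\le\lambda h_i|m_i|+|\tanh\eta_i|E\Delta_i^2+E|\Delta_i|^3\le Ch_i(|m_i|+|b_i|+\sqrt{h_i}).
\]
For small $h$ this yields
\begin{equation}\label{eq:b}
|b_i|\le Ch_i(|m_i|+\sqrt{h_i}),\qquad\|b\|\le C\varepsilon(w),\qquad\varepsilon(w)\le h(\|m\|+\sqrt p).
\end{equation}
The first claim follows with $X\theta=2\eta$. The bound $\varepsilon(w)^2\le2\sum_ih_i^2$ is immediate.

If $r=1/2$, then $\delta^2\eta=w-Hm$. As $\eta^T\tanh\eta\ge0$, taking the inner product with $\eta$ gives $\delta^2\|\eta\|\le\|w\|+\|b\|$. Combine this with $\|m\|\le\|\eta\|+\|b\|$ and \eqref{eq:b}. For small $h$,
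\begin{equation}\label{eq:eta}
\|\eta\|+\|m\|\le C(\|w\|+h\sqrt p),
\end{equation}
which proves the last claim.

\emph{Part (b).} Define $\rho_i(x)=\tanh(\eta_i+x)-m_i-D_ix$. Taylor's theorem, together with the boundedness of $\tanh$ for $|x|>1$, gives
\begin{equation}\label{eq:rho}
|\rho_i(x)|\le C(|b_i|+|m_i|x^2+|x|^3),\qquad|\rho_i'(x)|\le2|b_i|+|x|,\qquad|\rho_i''(x)|\le1.
\end{equation}
In particular $E\rho_i'(\Delta_i)^2\le Ch$.

Let $v=(I+\lambda HD)^{-1}y$. Then $Dv=4\Sigma_wy$ has norm at most one, so $v=y-\lambda HDv$ has norm at most $1+\lambda$. With $L=y^T(s-m)$, substitution gives
\[
\sum_iv_i(s_i-\tanh\gamma_i)=L-\Gamma,\qquad\Gamma=\sum_iv_i\{\lambda D_ih_is_i+\rho_i(\Delta_i)\}.
\]
The left side and $L$ have mean zero, hence so does $\Gamma$.

Reversing $s_j$ leaves $\Delta_j$ unchanged and adds $2\lambda H_{ij}s_j$ to $\Delta_i$ for $i\ne j$. With $H^{\mathrm{off}}=H-\diag(h_i)$, Taylor's theorem gives
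\[
\sum_j(\nabla_j\Gamma)^2\le C\left[h^2+\|H^{\mathrm{off}}\{v\circ\rho'(\Delta)\}\|^2+\big\|(H\circ H)|v|\big\|^2\right].
\]
Here $\|H^{\mathrm{off}}\|\le1$. Also $\|H\circ H\|\le h$, because this matrix is symmetric and nonnegative with row sums $h_i$. Lemma \ref{lem:poincare} now gives $E\Gamma^2\le Ch$.

Apply \eqref{eq:stein} to $F=e^{\ii tL}$, multiply by $v_i$ and sum. We have
\[
\partial_iF=\ii ty_iF+O(t^2y_i^2),\qquad1-\tanh^2\gamma_i=D_i+\rho_i'(\Delta_i),\qquad\sum_i|v_iy_i|\le C.
\]
Thus $\varphi(t)=Ee^{\ii tL}$ satisfies
\[
|\varphi'(t)+t\,(y^TDv)\,\varphi(t)|\le C(1+|t|)^2(\sqrt h+\|y\|_\infty).
\]
Integrate this inequality with the factor $\exp(t^2y^TDv/2)$. Since $y^TDv=4y^T\Sigma_wy\ge0$ and $L=2y^T(Z-\pi)$, part (b) follows. \qed

\subsection*{B. Proof of Theorem \ref{thm:cond}}

Under (O), $Q_\kappa=HQ_\kappa H$ has bounded norm. Its $i$th row therefore has norm at most $C\sqrt{h_i}$, and its $i$th diagonal entry is at most $Ch_i$. By Lemma \ref{lem:poincare}, $d=\tilde e-\pi$ satisfies
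\begin{equation}\label{eq:d}
E|d_i|^k\le Ch_i^{k/2}.
\end{equation}
If $X^TVy=0$, then $(V^{-1}+4\lambda H)Vy=y$, and so
\begin{equation}\label{eq:orth}
y^T\Sigma_wy=y^TVy .
\end{equation}

\emph{Part (a).} By Lemma \ref{lem:poincare}, both denominators of the estimator are $N+O_p(\sqrt N)$. Since $\sum_i\tilde Y_i(z)=0$, we obtain $\hat\mu_z-\mu_z=O_p(A/N)$ and
\[
N\{\hat\tau^{\IPW}(\pi)-\tau\}=u^T(Z-\pi)+o_p(A).
\]
Let $\psi$ and $S$ be $\hat\psi$ and $\hat S$ with $e=\pi$ and with $\mu_z$ in place of $\hat\mu_z$. The replacement changes each vector by $o_p(A)$ in norm. Direct calculation gives
\[
E\psi_i^2=V_{ii}u_i^2+(\tau_i-\tau)^2,\qquad S_i=V_{ii}u_i+a_i(Z_i-\pi_i),
\]
for constants $a_i$ with $\|a\|\le CA$. The statistic $\|\psi\|^2$ is affine in $Z$, and its variance is at most $C\sum_{i,z}\tilde Y_i(z)^4=o(A^4)$. Also $E\|H(S-Vu)\|^2\le\sum_ih_ia_i^2=o(A^2)$. For each fixed $\kappa\ge0$, it follows that
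\begin{equation}\label{eq:omega}
\|\psi\|^2-S^TQ_\kappa S=\Omega_\kappa^2+o_p(A^2).
\end{equation}

Take $\kappa=\delta^2/4$. We have $\Sigma_w\succeq cI$, and $\tilde Y_i(1),\tilde Y_i(0)$ are linear combinations of $u_i$ and $\tau_i-\tau$ with bounded coefficients. Hence $cA\le\Omega_\kappa\le CA$, and $\hat\Omega/\Omega_\kappa\to1$ in probability. Consider any subsequence along which $u^T\Sigma_wu/\Omega_\kappa^2$ tends to a limit $\sigma^2\in[0,1]$. The studentized estimator converges along it to $\mathcal N(0,\sigma^2)$. This follows from Theorem \ref{thm:clt}(b) and $\|u\|_\infty=o(A)$ if $\sigma>0$, and from Lemma \ref{lem:poincare} if $\sigma=0$. For a constant effect, $\sigma=1$. This proves the coverage claims.

\emph{Part (b).} Let $y=Y(0)-Q_0VY(0)=R-Q_0VR$. Then $X^TVy=0$ and
\[
\|R\|\le\|y\|\le C\|R\|,\qquad\|y\|_\infty\le\|R\|_\infty+C\sqrt h\|R\|.
\]
For any exactly balancing $e$, \eqref{eq:ow} and $y^Td=0$ give
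\begin{equation}\label{eq:owerr}
n_e\{\hat\tau^{\OW}(e)-\tau\}=y^T(Z-e)=y^T(Z-\pi)+y^T(\tilde e-e).
\end{equation}
By Theorem \ref{thm:clt}(b) and \eqref{eq:orth}, $y^T(Z-\pi)/(y^TVy)^{1/2}$ converges to $\mathcal N(0,1)$.

Take $e=\tilde e$. By \eqref{eq:d}, $\|d\|=O_p(\sqrt p)=o_p(\sqrt N)$, so $n_e=\sum_iV_{ii}+o_p(N)$. Hence $\|(\hat\tau^{\OW}-\tau)Z\|=o_p(\|y\|)$. Since $y^TVy=\min_\beta\sum_iV_{ii}\{Y_i(0)-X_i^T\beta\}^2$, we conclude that $\hat\sigma^2/y^TVy\to1$ in probability. This proves coverage. If $h=O(N^{-a})$, then \eqref{eq:d} with $k>2/a$ gives $\|d\|_\infty\to0$ in probability, and positivity follows from (O). \qed

\emph{Derivation of \eqref{eq:eff}.} Under the joint law of $(Z,W)$,
\[
\gamma_i=\tfrac12\logit(r)+(HG)_i/\delta+\lambda h_is_i,\qquad m_i(W)=E(\tanh\gamma_i\mid W).
\]
Jensen's inequality and the Gaussian maximal inequality give
\begin{equation}\label{eq:typ}
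E\|m(W)-(2r-1)\one\|_\infty\le C\sqrt{h\log(2N)} .
\end{equation}
Replacing $V$ by $r(1-r)I$ and $u$ by $\bar u$ in $u^T\Sigma_wu$ gives \eqref{eq:eff}.

\subsection*{C. Proof of Theorem \ref{thm:logit}}

Note that $h^3\le\varepsilon(w)^2\to0$. Put $K=Q_0/4$ and $\xi=K(s-m)$. Then $KDz=z$ for $z\in\cX$, and $2\tilde e-\one=m+D\xi$. For $z\in\cX$, the logits $2(\eta+\xi+z)$ solve the likelihood equations if and only if $K\{s-\tanh(\eta+\xi+z)\}=0$. This is the fixed point equation
\[
z=-K\rho(\xi+z).
\]
Let $U=\|b\|+\|m\circ\xi^2\|+\|\xi^3\|$. By \eqref{eq:b} and Lemma \ref{lem:poincare}, $EU\le C\varepsilon(w)$. For $z\in\cX$ with $\|z\|\le1$, \eqref{eq:rho} and $\|z\|_\infty\le\sqrt h\|z\|$ give
\[
\|\rho(\xi+z)\|+\|K\rho(\xi+z)\|\le C_1(U+\sqrt h\|z\|).
\]
With probability tending to one, $2C_1U\le1$ and $2C_1\sqrt h\le1$. The map $z\mapsto-K\rho(\xi+z)$ then sends the ball of radius $2C_1U$ in $\cX$ into itself, and Brouwer's theorem supplies a fixed point. By strict concavity of the log-likelihood, it gives the maximum likelihood fit. Finally, $2(\hat e-\tilde e)=Dz+\rho(\xi+z)$ has norm at most $CU$. Since $\|\xi\|_\infty^3\le U$, we have
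\begin{equation}\label{eq:mle}
\|\hat e-\tilde e\|=O_p\{\varepsilon(w)\},\qquad\|\hat e-\pi\|_\infty=o_p(1).
\end{equation}

\emph{Part (a).} By \eqref{eq:d}, $E\sum_id_i^4\le C\sum_ih_i^2\to0$. With \eqref{eq:mle}, this gives $\sum_i(\hat e_i-\pi_i)^4=o_p(1)$. Expanding $1/\hat e_i$ and applying the Cauchy--Schwarz inequality, we find
\[
\sum_i\frac{Z_i\tilde Y_i(1)}{\hat e_i}=\sum_i\frac{\tilde Y_i(1)}{\pi_i}(Z_i-\tilde e_i)-q+o_p(A),\qquad
q=\sum_i\frac{\tilde Y_i(1)}{\pi_i^2}(Z_i-\pi_i)d_i .
\]
We show that $q=o_p(A)$. By \eqref{eq:stein},
\[
|\Cov(s_i,d_i)|\le|\partial_id_i|+|\Cov(\tanh\gamma_i,d_i)|\le Ch_i ,
\]
so $|Eq|\le CA(\sum_ih_i^2)^{1/2}$. Next write $q=(Z-\pi)^T\Phi(Z-\pi)$, where $\Phi=\diag\{\tilde Y_i(1)/\pi_i^2\}VQ_0$. Then
\[
|\nabla_jq|\le|\{(\Phi+\Phi^T)(Z-\pi)\}_j|+|\Phi_{jj}|.
\]
Lemma \ref{lem:poincare} gives $\Var q\le C\sum_{i,j}\Phi_{ij}^2\le ChA^2$, as required.

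The control arm is handled in the same way, and both denominators are $N\{1+o_p(1)\}$. Therefore $\hat\mu_z-\mu_z=O_p(A/N)$ and
\[
N\{\hat\tau^{\IPW}(\hat e)-\tau\}=u^T(Z-\tilde e)+o_p(A)=y^T(Z-\pi)+o_p(A),\qquad y=u-Q_0Vu.
\]
Here $\|y\|_\infty=o(A)$, and $y^T\Sigma_wy=u^T(V-VQ_0V)u$ by \eqref{eq:orth}. By \eqref{eq:mle}, $\hat\psi-\psi$ and $\hat S-S$ have norm $o_p(A)$, and $\|Q_0(\hat e)-Q_0\|=o_p(1)$. Thus \eqref{eq:omega} gives $\hat\Omega/\Omega_0\to1$ in probability. The subsequence argument of Appendix B completes the proof.

\emph{Part (b).} Take $e=\hat e$ in \eqref{eq:owerr}. By \eqref{eq:mle}, the last term is $o_p(\|y\|)$, $n_{\hat e}=\sum_iV_{ii}+o_p(N)$, and $\max_i|\hat v_i/V_{ii}-1|=o_p(1)$. The proof of Theorem \ref{thm:cond}(b) now applies. \qed

\subsection*{D. Proofs of Theorem \ref{thm:sharp} and Proposition \ref{prop:link}}

Under (C2), ANCOVA I satisfies
\begin{equation}\label{eq:anc}
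\hat\tau-\tau=\frac{2R^Ts}{N-\|Hs\|^2}.
\end{equation}

\emph{Theorem \ref{thm:sharp}(a).} By \eqref{eq:eta}, $\|\eta\|\le CM$, so $\|\eta\|_\infty\le C\sqrt hM\to0$ and $\|m\|_\infty\to0$. Since $R^T\eta=0$,
\[
|R^Tm|/\|R\|\le\|\tanh\eta-\eta\|+\|b\|\le\|\eta\|_\infty^2\|\eta\|+\|b\|\le Ch(M^3+\sqrt p)\to0 .
\]
Also $4R^T\Sigma_wR/\|R\|^2\to1$, because $\|D-I\|\to0$ and $HR=0$. Theorem \ref{thm:clt}(b) shows that $R^Ts/\|R\|$ converges to $\mathcal N(0,1)$. Further, $E\|Hs\|^2\le\|m\|^2+4p=o(N)$. The residual sum of squares is
\[
\|R\|^2-(R^Ts)^2/(N-\|Hs\|^2)=\|R\|^2\{1+o_p(1)\},
\]
so the least squares standard error is $2\|R\|N^{-1}\{1+o_p(1)\}$. The claim follows from \eqref{eq:anc}.

For the lower bounds, the next lemma lets us calculate with independent assignments.

\begin{lemma}\label{lem:mix}
Let $r=1/2$ and $h\log N\to0$. Let $\eta^*\in\cX$ have bounded entries, and let $P^*$ make the $s_i$ independent with means $\tanh\eta_i^*$. For any events $\mathcal A_N$ determined by $s$, there are tables satisfying (O) with $P_w(\mathcal A_N)\ge P^*(\mathcal A_N)-o(1)$. If $P^*(\mathcal A_N)\to1$, they can be chosen to satisfy $\|w\|^2\le8\|\eta^*\|^2+4p$ as well.
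\end{lemma}

\begin{proof}
Under $P^*$, define $W=Hs+\delta^2\eta^*+\delta HG$. The joint density of $(s,W)$ is proportional to
\[
\exp\{s^T\eta^*-\lambda\|w-Hs-\delta^2\eta^*\|^2/2\},
\]
which equals $\exp(-\lambda\|w-Hs\|^2/2)$ times a function of $w$. So the law of $s$ given $W=w$ is $P_w$, and $E^*P_W(\mathcal A_N)=P^*(\mathcal A_N)$.

Now $\gamma_i=\eta_i^*+(HG)_i/\delta+\lambda h_is_i$. The argument for \eqref{eq:typ} gives $E^*\|m(W)-\tanh\eta^*\|_\infty\to0$. Thus (O) holds with a fixed $c_0$ and probability tending to one, which proves the first claim. For the second, $P_W(\mathcal A_N)\to1$ in probability and $E^*\|W\|^2\le4\|\eta^*\|^2+2p$. By Markov's inequality, the norm bound holds with probability at least $1/2$, so all three requirements can be met together.
\end{proof}

In the multicenter design, $P_w$ is a product over centers. Call $k$ of the centers \emph{active}, and apply Lemma \ref{lem:mix} to them alone with $\eta_i^*=tx_i$. If $nt^2\ge1$, its norm bound gives $\|w\|\le6t\sqrt{kn}$. In the other centers, set $w$ and all outcomes to zero. There $\pi_i=1/2$ by symmetry, and by Jensen's inequality the law of each center has density at most $e^\lambda$ with respect to the uniform law.

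For bounded $t$, the probability that a given center has a covariate level missing from one arm is at most $Ce^{-cn}$. This holds under $P^*$ for active centers and under $P_w$ for the others. As $\log B=o(n)$, all three estimators exist with probability tending to one. It therefore suffices to prove divergence with the active centers drawn from $P^*$.

Let $g$ be the odd function with $g(1)=2$ and $g(2)=-1$. It is orthogonal to $1$ and $x$ within each center. Write $\langle\cdot\rangle$ for the average over $x\in\{\pm1,\pm2\}$. Let $t_0\le1/6$ be a sufficiently small positive constant.

\emph{Theorem \ref{thm:sharp}(b).} Take $k=1$ and $t=\min\{t_0,M/(6\sqrt n)\}$. Then $\|w\|\le M$ and $\sqrt n\,t^3\to\infty$. In the active center, set $Y_i(1)=Y_i(0)=g(x_i)$. Then (C2) holds with $\tau=0$ and $\|R\|^2=5n/2$. Under $P^*$,
\[
R^Ts=n\bar g+O_p(\sqrt n),\qquad\bar g=\langle g(x)\tanh(tx)\rangle=\frac{\tanh^3t}{1+\tanh^2t}\ge ct^3 .
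\]
The denominator in \eqref{eq:anc} is at most $N$, so \eqref{eq:fail} holds for ANCOVA I.

ANCOVA II equals $(n/N)(\hat\alpha_1-\hat\alpha_0)$, where $\hat\alpha_z$ is the fitted intercept in arm $z$ of the active center. This difference is a smooth function of the four treated proportions near their means, uniformly in $t\le t_0$. At those means, the treated-arm averages of $x$, $x^2$, $g$ and $xg$ are $\bar x=\langle x\tanh(tx)\rangle$, $5/2$, $\bar g$ and $0$. In the control arm, $\bar x$ and $\bar g$ change sign. The normal equations give
\[
\hat\alpha_1-\hat\alpha_0=\frac{2\bar g}{1-2\bar x^2/5}+O_p(n^{-1/2}),
\]
and \eqref{eq:fail} follows again.

\emph{Theorem \ref{thm:sharp}(c).} Take $t=t_0$ and $k=\lfloor M^2/n\rfloor\le B$. Then $\|w\|\le M$ and $k/n\to\infty$. In each active center, put $m_i^*=\tanh(tx_i)$ and $D_i^*=1-m_i^{*2}$, and set
\[
Y_i(1)=Y_i(0)=y_i=g(x_i)/D_i^* .
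\]
This outcome is bounded and not affine in $x$. So (C2) holds, and $\|R\|$ has order $\sqrt{kn}$.

The logistic fit separates over centers. Restrict all vectors and matrices to one active center, and let $2\hat\eta$ be the fitted logits. Put $F=y^T(s-\tanh\hat\eta)$, with $F=0$ if the fit does not exist. Then $|F|\le Cn$. Let $\omega$ be the largest deviation of the four cell means of $s$ from their expectations, so that $E^*\omega^j=O(n^{-j/2})$.

Outside an event of probability $Ce^{-cn}$, $\omega$ is below a small constant. The implicit function theorem then gives, entrywise,
\[
\hat\eta-\eta^*=K^*(s-m^*)+O(\omega^2),\qquad K^*=X(X^TD^*X)^{-1}X^T.
\]
Since $X^TD^*y=0$, the linear term in the expansion of $y^T\tanh\hat\eta$ vanishes. Therefore
\[
F=y^T(s-m^*)+\sum_iy_im_i^*D_i^*(\hat\eta_i-\eta_i^*)^2+O(n\omega^3).
\]
The covariance of $K^*(s-m^*)$ is $K^*$, and $nK^*_{ii}=1/\langle D^*\rangle+x_i^2/\langle x^2D^*\rangle$. Hence $E^*F^2=O(n)$ and, as $n\to\infty$,
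\[
E^*F\to\left\langle g(x)\tanh(tx)\left\{\frac1{\langle D^*\rangle}+\frac{x^2}{\langle x^2D^*\rangle}\right\}\right\rangle=-\frac{6t}{5}+O(t^3).
\]
The limit is nonzero for small $t_0$. By Chebyshev's inequality, the sum of the $k$ independent copies of $F$ has absolute value at least $ck-O_p(\sqrt{kn})$. By \eqref{eq:ow}, this sum equals $2n_{\hat e}\hat\tau^{\OW}(\hat e)$, and $n_{\hat e}\le N$. Thus
\[
N|\hat\tau^{\OW}(\hat e)|/\|R\|\ge c\sqrt{k/n}-O_p(1),
\]
which diverges. \qed

\emph{Proposition \ref{prop:link}.} Fix real $a,t$ and take $\eta_i^*=a+tx_i$. By the first claim of Lemma \ref{lem:mix}, the assumed consistency also holds under $P^*$. Apply it to the indicator of each value of $x$. By \eqref{eq:ow} and $n_e\le N$, the mean of $Z_i-e_i$ in each cell tends to zero. Hence
\[
\Lambda(\hat\theta_0+\hat\theta_1x)\to\expit\{2(a+tx)\}\qquad(x=-1,0,1)
\]
in probability. The function $\phi(z)=\Lambda^{-1}\{\expit(2z)\}$ is continuous, and $\hat\theta_0+\hat\theta_1x$ is affine in $x$. It follows that $\phi(a-t)+\phi(a+t)=2\phi(a)$ for all $a,t$. A continuous solution of this equation is affine, which proves the claim. \qed

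\begin{thebibliography}{99}
\small
\bibitem{cox} Cox DR. Randomization and concomitant variables in the design of experiments. In: \emph{Statistics and Probability: Essays in Honor of C. R. Rao}. North-Holland; 1982:197--202.
\bibitem{senn} Senn SJ. Covariate imbalance and random allocation in clinical trials. \emph{Stat Med}. 1989;8:467--475.
\bibitem{lin} Lin W. Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. \emph{Ann Appl Stat}. 2013;7:295--318.
\bibitem{lei} Lei L, Ding P. Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika}. 2021;108:815--828.
\bibitem{lu} Lu X, Yang F, Wang Y. Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.
\bibitem{song} Song D. Neumann-series corrections for regression adjustment in randomized experiments. arXiv:2511.08539.
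\bibitem{williamson} Williamson EJ, Forbes A, White IR. Variance reduction in randomised trials by inverse probability weighting using the propensity score. \emph{Stat Med}. 2014;33:721--737.
\bibitem{shen} Shen C, Li X, Li L. Inverse probability weighting for covariate adjustment in randomized studies. \emph{Stat Med}. 2014;33:555--568.
\bibitem{zeng} Zeng S, Li F, Wang R, Li F. Propensity score weighting for covariate adjustment in randomized clinical trials. \emph{Stat Med}. 2021;40:842--858. arXiv:2004.10075.
\bibitem{lmz} Li F, Morgan KL, Zaslavsky AM. Balancing covariates via propensity score weighting. \emph{J Am Stat Assoc}. 2018;113:390--400.
\bibitem{miratrix} Miratrix LW, Sekhon JS, Yu B. Adjusting treatment effect estimates by post-stratification in randomized experiments. \emph{J R Stat Soc B}. 2013;75:369--396.
\bibitem{hennessy} Hennessy J, Dasgupta T, Miratrix L, Pattanayak C, Sarkar P. A conditional randomization test to account for covariate imbalance in randomized experiments. arXiv:1510.06817.
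\bibitem{branson} Branson Z, Miratrix LW. Randomization tests that condition on non-categorical covariate balance. arXiv:1802.01018.
\bibitem{highdim} Randomization tests that condition on high-dimensional covariate balance. arXiv:2612.34077.
\bibitem{johansson} Johansson P, Nordin M. Inference in experiments conditional on observed imbalances in covariates. arXiv:2012.10686.
\bibitem{rosenbaum84} Rosenbaum PR. Conditional permutation tests and the propensity score in observational studies. \emph{J Am Stat Assoc}. 1984;79:565--574.
\bibitem{rosenbaum87} Rosenbaum PR. Model-based direct adjustment. \emph{J Am Stat Assoc}. 1987;82:387--394.
\bibitem{tille} Till\'e Y. Estimation in surveys using conditional inclusion probabilities: simple random sampling. \emph{Int Stat Rev}. 1998;66:303--322.
\bibitem{csiszar} Csisz\'ar I. Sanov property, generalized I-projection and a conditional limit theorem. \emph{Ann Probab}. 1984;12:768--793.
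\bibitem{fisher} Fisher A. Treatment effect bias from sample snooping: blinding outcomes is neither necessary nor sufficient. arXiv:2007.02514.
\bibitem{barber} Barber RF, Janson L. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann Stat}. 2022;50:2514--2544.
\bibitem{lee} Lee S, Deb N, Mukherjee S. CLT in high-dimensional Bayesian linear regression with low SNR. arXiv:2507.23285.
\bibitem{mikulincer} Mikulincer D, Sohn Y. Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803.
\bibitem{chatterjee} Chatterjee S. Spin glasses and Stein's method. \emph{Probab Theory Relat Fields}. 2010;148:567--600.
\bibitem{lunceford} Lunceford JK, Davidian M. Stratification and weighting via the propensity score in estimation of causal treatment effects: a comparative study. \emph{Stat Med}. 2004;23:2937--2960.
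\bibitem{firth} Firth D. Bias reduction of maximum likelihood estimates. \emph{Biometrika}. 1993;80:27--38.
\bibitem{boudou} Boudou AS, Caputo P, Dai Pra P, Posta G. Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J Funct Anal}. 2006;232:222--258.
\bibitem{guo} Guo H, Spielman DA, Zhang X. Subgaussian vector balancing by an Ising model. arXiv:2610.18639.
\end{thebibliography}

\end{document}
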